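\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assA}{Assumption A}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\mathrm e}
\newcommand{\dif}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

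\title{Aliasing and identification of multivariate CARMA processes\\ sampled as stocks and flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the spectral density of a stationary $d$-dimensional MCARMA$(p,q)$ process is determined by the autocovariances of equidistant observations, with no prior bound on its frequencies. Here $s$ components are observed at grid points (stocks) and the others are integrated over the sampling interval (flows). Suppose that the spectral density is positive definite, also to leading order at infinity, and that each latent root is a pole of it whose order equals the multiplicity of the root. Then the sampling intervals at which identification fails either form a countable set or contain a half-line. Our main result excludes the second alternative for every such process if $s\le1$ and either $q=0$ or $p>(d+1)q+s$. Expressed through state dimension and smoothness, this condition is sharp. In particular, every such MCAR$(p)$ process with rational coefficients is identified from flows at every rational sampling interval. We also show that almost every MCARMA$(p,q)$ process is identified at a given interval if $q\le p-2$ or if at least one component is a flow. Finally, an explicit formula recovers every stationary Ornstein-Uhlenbeck process with non-singular noise from flows at every interval.
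\end{abstract}

\noindent\emph{Keywords:} aliasing, flow data, identifiability, latent root, MCARMA process, Ornstein-Uhlenbeck process, rational matrix function, sampling.

\section{Introduction}

Multivariate continuous-time ARMA (MCARMA) processes are the basic linear models for dependent quantities evolving in continuous time. Let $L$ be a two-sided $\R^m$-valued L\'evy process with $\mathbb E L(1)=0$ and $\Cov(L(1))=I_m$. For integers $p>q\ge0$ let
\[
A(z)=I_dz^p+A_1z^{p-1}+\ldots+A_p\quad\text{and}\quad B(z)=B_0z^q+\ldots+B_q
\]
have coefficients in $\R^{d\times d}$ and $\R^{d\times m}$, respectively. Throughout, $A$ is \emph{stable}: its latent roots, the zeros of $\det A(z)$, have negative real parts. Let $A^*$ be the block companion matrix with last block row $(-A_p,\ldots,-A_1)$, let $C^*=(I_d,0,\ldots,0)$, and define $B^*$ by $C^*(zI_{pd}-A^*)^{-1}B^*=A(z)^{-1}B(z)=:F(z)$. The MCARMA$(p,q)$ process of Marquardt and Stelzer \cite{MS} is the stationary solution of
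\[
Y(t)=C^*X(t),\qquad \dif X(t)=A^*X(t)\,\dif t+B^*\,\dif L(t).
\]
For $q=0$ it is called an MCAR$(p)$ process. Its autocovariance function is
\[
\gamma_Y(t)=\Cov(Y(t),Y(0))=\frac1{2\pi}\int_\R\e^{i\omega t}S(i\omega)\,\dif\omega,\qquad S(z):=F(z)F(-z)^\top,
\]
and we call $S$ the \emph{spectral function} of $Y$.

Data are usually recorded at an interval $h>0$. Some variables, such as prices, are read off at the grid points, while others, such as income, are accumulated between them (see Bergstrom \cite{Be} and Chambers and Thornton \cite{CT}). We therefore fix a number $s\in\{0,\ldots,d\}$ of \emph{stocks}, treat the other components as \emph{flows}, and observe
\begin{equation}\label{obs}
Z^{(h)}_n=\Big(Y_1(nh),\ldots,Y_s(nh),\int_{(n-1)h}^{nh}Y_{s+1}(u)\,\dif u,\ldots,\int_{(n-1)h}^{nh}Y_d(u)\,\dif u\Big)^\top,\quad n\in\Z.
\end{equation}

The aim of this paper is to decide when the autocovariances of $Z^{(h)}$ determine $S$. Our starting point is the work of Fasen-Hartmann and Scholz \cite{FS}. They use a partial fraction expansion to split $Y$ into Ornstein-Uhlenbeck processes whose drifts $R_k$ are right solvents of $A$. From this they derive a VARMA equation for the sampled process whose autoregressive polynomial has the right solvents $\e^{-hR_k}$. They propose to estimate the continuous-time model by inverting this relation, and leave its identifiability open. The difficulty is that $\e^{-hR_k}$ determines the latent roots only modulo $2\pi i/h$.

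This is the aliasing problem. Phillips \cite{Ph} described it for first-order systems of stocks, and Hansen and Sargent \cite{HS} showed that positivity of the noise covariance typically leaves finitely many candidates. The usual remedies are restrictions on the coefficients, as in \cite{Ph} and Blevins \cite{Bl}, or the assumption that all latent roots satisfy $|\operatorname{Im}\lambda|<\pi/h$, as in Schlemm and Stelzer \cite{SS}. The idea that the moving average part of the sampled process can select the correct roots goes back to Pandit and Wu \cite{PW} and, in discrete time, to Telser \cite{Te}. The closest results known to us are those of Ward, Kirshner and Unser \cite{WKU,KUW}. They treat point samples of univariate CAR processes and obtain uniqueness criteria after removing a null set of models. For subsampled or aggregated univariate AR$(p)$ processes in discrete time, Mlikota \cite{Ml} conjectures identification under a non-resonance condition, up to a sign in the stock case, and proves special cases.

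A statement about almost all parameters says nothing about a particular model, or about a family defined by structural restrictions. Our main results concern every process satisfying Assumption~A below. This assumption requires that $S$ is positive definite on the imaginary axis and to leading order at infinity, and that a latent root of multiplicity $n$ is a pole of $S$ of order $n$. It holds, for example, for all MCAR$(p)$ processes with distinct latent roots and non-singular $B_0B_0^\top$. It is imposed on the true process only, not on its competitors. Let $\cH$ be the set of intervals $h$ at which identification fails. Under Assumption~A we prove the following.
\begin{itemize}
\item Either $\cH$ is countable or it contains a half-line. Explicit equations in the poles and residues decide which case occurs (Theorem~\ref{dichotomy}).
\item If $s\le1$ and either $q=0$ or $p>(d+1)q+s$, then $\cH$ is countable. If the coefficients are also algebraic, then $\cH$ contains no algebraic number (Corollary~\ref{orders}). This follows from our main result, Theorem~\ref{rigid}, which compares the number of zeros of $S$ with its rate of decay and is sharp in these terms.
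\item If $q=0$ and either $s=0$ or $d=1$, then $\cH$ lies in finitely many arithmetic progressions (Theorem~\ref{progressions}).
\end{itemize}
Two further results do not need Assumption~A. At any given interval almost every MCARMA$(p,q)$ process is identified, provided that $q\le p-2$ or $s<d$ (Theorem~\ref{generic}). Thus aliasing on a set of positive measure is confined to the case $q=p-1$, $s=d$, which includes the classical first-order model, and a single flow variable removes it. Moreover, an MCAR$(1)$ process with non-singular noise is identified from flows at every interval (Theorem~\ref{OU}).

Section~\ref{prelim} collects facts on rational matrices and on the spectrum of the observations. The results are stated and proved in Section~\ref{results}.

\section{Preliminaries}\label{prelim}

For a rational matrix $M$ we write $M^\sim(z):=M(-z)^\top$. We call $M$ real if its coefficients are real. The symbol $O(z^n)$ refers to $z\to\infty$. The \emph{order} of a pole of $M$ is the largest order among the entries. All dimensions are taken over $\C$.

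\begin{definition}
Let $z_0\in\C$ and let $\cO=\cO_{z_0}$ be the ring of rational functions without a pole at $z_0$. The \emph{pole degree} of a rational $d\times d$ matrix $M$ at $z_0$ and, if $\det M\not\equiv0$, its \emph{zero degree} are
\[
\delta(M,z_0):=\dim\,(M\cO^d+\cO^d)/\cO^d,\qquad \mu(M,z_0):=\dim\,\cO^d/(M\cO^d\cap\cO^d).
\]
If $M=O(z^{-1})$, then $\sum_{z_0}\delta(M,z_0)$ is the \emph{McMillan degree} of $M$.
\end{definition}

The following facts are immediate from the definition and the Smith-McMillan form (Kailath \cite[Section 6.5]{Ka}). The pole degree depends only on the principal part, is subadditive, and is at least the order of the pole. It does not change if $M$ is multiplied by matrices invertible over $\cO$. We have $\mu(M,z_0)=0$ if and only if $M^{-1}$ has no pole at $z_0$. If $z^n\det M(z)$ has a finite non-zero limit at infinity, then
\begin{equation}\label{count}
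\sum_{z_0}\delta(M,z_0)-\sum_{z_0}\mu(M,z_0)=n.
\end{equation}

A \emph{lattice} is a finitely generated $\cO$-submodule of $\C(z)^d$ of rank $d$. Since $\cO$ is a discrete valuation ring, every lattice has a basis. For lattices $\cL\subset\cL'$ the number $\ell=\dim\cL'/\cL$ is finite, and $(z-z_0)^\ell\cL'\subset\cL$.

\begin{lemma}[Spectral factorization, Youla \cite{Yo}]\label{factor}
Let $Q=Q^\sim$ be a real rational matrix which has no poles on $i\R$ and is positive semidefinite there. Then $Q=WW^\sim$ for a real rational matrix $W$ whose poles have negative real parts. If $Q$ is a polynomial of degree at most $2q$ which is positive definite on $i\R$, then $W$ can be taken to be a square polynomial matrix of degree at most $q$.
\end{lemma}

\begin{definition}
For $N,r\in\N$ let $\cS(N,r)$ be the set of real rational $d\times d$ matrices $S=S^\sim$ of McMillan degree at most $2N$ which have no poles on $i\R$, are positive semidefinite there, and satisfy $S=O(z^{-2r})$.
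\end{definition}

By Lemma~\ref{factor}, each member of $\cS(N,r)$ is the spectral function of an MCARMA process. The number $N$ plays the role of the state dimension, and $r$ measures smoothness. The spectral function of any MCARMA$(p,q)$ process lies in $\cS(pd,p-q)$, whatever the dimension of its noise. For such processes we always take $N=pd$ and $r=p-q$.

\begin{definition}
An \emph{alias} of $S\in\cS(N,r)$ at $h$ is an element $\widetilde S\ne S$ of $\cS(N,r)$ for which the observations \eqref{obs} have the same autocovariance function as for $S$. We write $\cH(S)$ for the set of $h>0$ at which $S$ has an alias, and call $S$ \emph{identified} at $h$ if $h\notin\cH(S)$.
\end{definition}

To treat stocks and flows together, put $\eps_a=0$ for $a\le s$ and $\eps_a=1$ for $a>s$, and define
\[
D(z):=\diag(z^{\eps_1},\ldots,z^{\eps_d}),\qquad K:=D^{-1}S(D^\sim)^{-1},\qquad K^{[h]}(z):=\sum_{l\in\Z}K(z+2\pi il/h).
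\]
As $K=O(z^{-2})$, the series defines a meromorphic function.

\begin{lemma}\label{period}
Two elements $S,\widetilde S$ of $\cS(N,r)$ give the same autocovariance function of $Z^{(h)}$ if and only if $K^{[h]}=\widetilde K^{[h]}$.
\end{lemma}

\begin{proof}
Let $\Delta(z)=D(1-\e^{-hz})$. The observations are samples of $Y$ after a filter with transfer function $\Delta D^{-1}$, and $\Delta$ has period $2\pi i/h$. Hence
\[
\Cov(Z^{(h)}_n,Z^{(h)}_0)=\frac1{2\pi}\int_0^{2\pi/h}\e^{i\omega nh}\Delta(i\omega)K^{[h]}(i\omega)\Delta(-i\omega)\,\dif\omega.
\]
The claim follows from the uniqueness of Fourier coefficients and the identity theorem.
\end{proof}

\section{Results}\label{results}

Let $\Lambda$ be the set of poles of $S$ and let $n_\lambda$ be the order of $\lambda\in\Lambda$. The set $\Lambda$ is invariant under $\lambda\mapsto-\lambda$ and $\lambda\mapsto\bar\lambda$.

\begin{assA}
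The function $S\in\cS(N,r)$ satisfies:
\begin{itemize}
\item[(A1)] $S(i\omega)$ is positive definite for all $\omega\in\R$, and so is $\lim_{\omega\to\infty}\omega^{2r}S(i\omega)$.
\item[(A2)] The orders of the poles of $S$ in the left half-plane add up to $N$.
\end{itemize}
\end{assA}

For an MCARMA$(p,q)$ process, (A1) says that $B_0$ and all $B(i\omega)$ have rank $d$. Condition (A2) holds if the latent roots are distinct and $A$ and $BB^\sim$ are left coprime. Repeated roots are allowed as well: an MCAR$(p)$ process satisfies Assumption~A if $B_0B_0^\top$ is non-singular and $\dim\ker A(z)\le1$ for all $z$.

Condition (A2) forces $\delta(S,\lambda)=n_\lambda$ for all $\lambda\in\Lambda$. Under Assumption~A, \eqref{count} gives
\begin{equation}\label{kappa}
\sum_{z_0}\mu(S,z_0)=2\kappa,\qquad\text{where }\kappa:=N-rd.
\end{equation}
For an MCARMA$(p,q)$ process $\kappa=qd$.

We first describe the possible aliases. Write $K=K_0+\sum_{\lambda\in\Lambda}K_\lambda$, where $K_\lambda$ and $K_0$ are the principal parts at $\lambda$ and at $0$. This is a spectral counterpart of the decomposition in \cite{FS}, with one term for each pole.

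\begin{definition}
A \emph{shift vector} is an $x\in\R^\Lambda$ with $x_{-\lambda}=x_{\bar\lambda}=-x_\lambda$ for all $\lambda$. We set
\[
K^x(z):=K_0(z)+\sum_{\lambda\in\Lambda}K_\lambda(z-ix_\lambda),\qquad S^x:=DK^xD^\sim.
\]
A \emph{shear} of $S$ is a non-zero shift vector $k\in\Z^\Lambda$ such that $S^{tk}=O(z^{-2r})$ for all $t\in\R$. An interval $h$ is \emph{resonant} if $h(\lambda-\lambda')\in2\pi i\Z$ for two distinct $\lambda,\lambda'\in\Lambda$.
\end{definition}

The matrix $S^x$ is real, equals $(S^x)^\sim$ and has no poles on $i\R$. Its pole degrees add up to at most $2N$. Thus $S^x\in\cS(N,r)$ if and only if it is positive semidefinite on $i\R$ and is $O(z^{-2r})$. With $x_0:=0$, the expansion of $K^x$ at infinity is
\[
K^x(z)=\sum_{n\ge0}M_n(x)z^{-n-1},\qquad M_n(x)=\sum_{\lambda\in\Lambda\cup\{0\}}\Res_{w=\lambda}\big[(w+ix_\lambda)^nK(w)\big].
\]
Therefore $S^x=O(z^{-2r})$ is equivalent to the polynomial equations
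\begin{equation}\label{moments}
M_n(x)_{ac}=0\qquad\text{for }1\le a,c\le d\text{ and }0\le n\le2r-2+\eps_a+\eps_c.
\end{equation}
They hold for $x=0$, and they do not involve $h$.

\begin{lemma}\label{aliases}
Let $S\in\cS(N,r)$ satisfy (A2).
\begin{itemize}
\item[(a)] If $x\in(2\pi/h)\Z^\Lambda$ is a shift vector with $S^x\in\cS(N,r)$ and $S^x\ne S$, then $S^x$ is an alias of $S$ at $h$.
\item[(b)] If $h$ is not resonant, every alias of $S$ at $h$ is of this form.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sum of $K_\lambda(z-ix_\lambda)-K_\lambda(z)$ over the translates by $(2\pi i/h)\Z$ telescopes to zero. Now apply Lemma~\ref{period}.

(b) Suppose $\widetilde K^{[h]}=K^{[h]}$. The only possible pole of $K$ or $\widetilde K$ on $i\R$ is $0$, so $\widetilde K_0=K_0$. The points of $\Lambda$ lie in distinct classes modulo $2\pi i/h$, so $K^{[h]}$ has the principal part $K_\lambda$ at $\lambda$. Hence the class of $\lambda$ contains a pole $\lambda+ix_\lambda$ of $\widetilde K$ of order at least $n_\lambda$. The orders of the non-zero poles of $\widetilde K$ add up to at most $2N=\sum_\lambda n_\lambda$. Thus there are no further non-zero poles, and the principal part of $\widetilde K$ at $\lambda+ix_\lambda$ is $K_\lambda(z-ix_\lambda)$. The symmetries of the poles of $\widetilde K$ show that $x$ is a shift vector. Since $\widetilde K$ vanishes at infinity, $\widetilde K=K^x$.
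\end{proof}

For a shift vector $k$ define $T_0:=S$ and
\[
G_b:=\sum_{\lambda\in\Lambda}(ik_\lambda)^bK_\lambda,\qquad T_b:=DG_bD^\sim,\qquad b\ge1.
\]
These matrices are real, and $G_b^\sim=(-1)^bG_b$. They are holomorphic outside $\Lambda$, and
\begin{equation}\label{local}
T_b-(ik_\lambda)^bS\quad\text{is holomorphic at }\lambda\in\Lambda.
\end{equation}

\begin{lemma}\label{shearlemma}
A non-zero shift vector $k\in\Z^\Lambda$ is a shear if and only if $T_b=O(z^{b-2r})$ for all $b\ge1$.
\end{lemma}

\begin{proof}
For $1\le b\le n$, the coefficient of $t^b$ in $M_n(tk)$ is $\binom nb$ times the coefficient of $z^{b-n-1}$ in the expansion of $G_b$ at infinity. Hence \eqref{moments} holds on the line $\R k$ if and only if $(G_b)_{ac}=O(z^{b-2r-\eps_a-\eps_c})$ for all $a,c$ and all $b\ge1$.
\end{proof}

\begin{theorem}\label{dichotomy}
Let Assumption~A hold.
\begin{itemize}
\item[(a)] If $S$ has no shear, then $\cH(S)$ is countable. If in addition $S$ has algebraic coefficients, then $\cH(S)$ contains no algebraic number.
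\item[(b)] If $S$ has a shear, then $\cH(S)$ contains all sufficiently large $h$. If $S$ belongs to an MCARMA$(p,q)$ process, the aliases can be chosen to belong to MCARMA$(p,q)$ processes.
\end{itemize}
\end{theorem}

\begin{proof}
(a) There are countably many resonant intervals. If $h\in\cH(S)$ is not resonant, Lemma~\ref{aliases} gives a non-zero integer shift vector $k$ such that $tk$ solves \eqref{moments} for $t=2\pi/h$. As $k$ is not a shear, one of these equations is a non-trivial polynomial equation in $t$. So each $k$ contributes finitely many $h$.

If $S$ has algebraic coefficients, then the poles and Laurent coefficients of $K$ are algebraic. Hence $2\pi/h$ is algebraic for every $h\in\cH(S)$, resonant or not. Since $\pi$ is transcendental, so is $h$.

(b) Let $k$ be a shear. Then
\[
S^{tk}(z)=P_t(z)\prod_{\lambda\in\Lambda}(z-\lambda-itk_\lambda)^{-n_\lambda},
\]
where $P_t$ is a polynomial matrix of degree at most $2N-2r$ depending continuously on $t$. Thus $(1+\omega^2)^rS^{tk}(i\omega)$ extends continuously to $(t,\omega)\in\R\times[-\infty,\infty]$. By (A1) and compactness it is positive definite for all $\omega$ if $|t|$ is small. For small $t\ne0$ the poles of $S^{tk}$ differ from those of $S$. Lemma~\ref{aliases}(a) with $t=2\pi/h$ gives an alias for all large $h$.

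Now let $S$ belong to an MCARMA$(p,q)$ process. Its principal parts in the left half-plane add up to $C^*(zI-A^*)^{-1}\Cov(X(0),Y(0))$. By (A2) each eigenvalue $\lambda$ of $A^*$ lies in $\Lambda$. Let $E_\lambda$ be its spectral projection and define the real matrix $A_t^*=A^*+t\sum_\lambda ik_\lambda E_\lambda$. Let $C_t^*$ arise from $C^*$ by multiplying the last $d-s$ rows from the right by $(A^*)^{-1}A_t^*$. For a square matrix $M$ and a function $\varphi$ holomorphic near its spectrum, the principal parts of $\varphi(z)(zI-M)^{-1}$ at the eigenvalues add up to $\varphi(M)(zI-M)^{-1}$. Applying this with powers of $z$ shows that the principal parts of $S^{tk}$ in the left half-plane add up to $C_t^*(zI-A_t^*)^{-1}H_t$ for some matrix $H_t$.

The matrix with block rows $C_t^*(A_t^*)^l$, $0\le l<p$, is the identity at $t=0$. So for small $t$ the equation
\[
C_t^*(A_t^*)^p+\sum_{l=1}^pA_{l,t}C_t^*(A_t^*)^{p-l}=0
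\]
has a unique real solution, which is continuous in $t$ and satisfies $A_{l,0}=A_l$. Then $\widetilde A(z)=I_dz^p+\sum_lA_{l,t}z^{p-l}$ is stable for small $t$, and $\widetilde A(z)C_t^*(zI-A_t^*)^{-1}$ is a polynomial. Hence $Q=\widetilde AS^{tk}\widetilde A^\sim$ has no poles in the closed left half-plane, and by symmetry it has none at all. It is a polynomial of degree at most $2q$ which is positive definite on $i\R$. Lemma~\ref{factor} provides the moving average polynomial.
\end{proof}

The next theorem is our main result. It shows that, with at most one stock, a shear requires many zeros.

\begin{theorem}\label{rigid}
Let $d,r\ge1$ and $N=rd+\kappa$.
\begin{itemize}
\item[(a)] Suppose that $s\le1$ and $0\le\kappa<\max(1,r-s)$. Then no $S\in\cS(N,r)$ satisfying Assumption~A has a shear.
\item[(b)] Suppose that $s\le1$ and $\kappa=\max(1,r-s)$, or that $s\ge2$ and $\kappa=0$. Then some $S\in\cS(N,r)$ satisfies Assumption~A and has a shear.
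\end{itemize}
\end{theorem}

For (a) we show that the points $(\lambda,ik_\lambda)$ lie on a plane curve of degree $d$. This is in the spirit of the classical Cayley-Bacharach theory, in which a small set of points imposing dependent conditions on polynomials must lie on a curve of low degree. The flows then force the curve to be a union of real lines through the origin, which is incompatible with stability unless $k=0$.

\begin{proof}[Proof of Theorem~\ref{rigid}(a)]
Suppose that $k$ is a shear and put $V:=T_1S^{-1}$. By (A1) we have $S^{-1}=O(z^{2r})$, so Lemma~\ref{shearlemma} gives $V=O(z)$. The matrix $G_1(0)$ is skew-symmetric, and $D(0)$ is diagonal with at most one non-zero entry. Hence $T_1(0)=0$. As $S(0)$ is invertible, $V$ is holomorphic at $0$ and
\begin{equation}\label{Vzero}
V(0)=0.
\end{equation}
Consider the statements
\[
(\mathrm I_n)\qquad T_b=V^bS\quad\text{for }0\le b\le n.
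\]
Statement $(\mathrm I_1)$ holds by definition.

\emph{Step 1: a local estimate.} Fix $z_0\in\C$. Put $\nu=ik_{z_0}$ if $z_0\in\Lambda$ and $\nu=0$ otherwise. Define
\[
U:=V-\nu I_d,\qquad W_b:=\sum_{c=0}^b\binom bc(-\nu)^{b-c}T_c.
\]
By \eqref{local}, $W_b$ is holomorphic at $z_0$ for every $b\ge1$. Consider the increasing lattices
\[
\cL_0:=\cO^d\cap S\cO^d,\qquad\cL_n:=\cL_0+\sum_{b=1}^nU^bS\cO^d,
\]
and put $\ell_n:=\dim\cL_{n+1}/\cL_n$. For $n\ge0$ we have $U\cL_n\subset\cL_{n+1}$ and $\cL_{n+2}=\cL_{n+1}+U\cL_{n+1}$. So $U$ maps $\cL_{n+1}/\cL_n$ onto $\cL_{n+2}/\cL_{n+1}$, and $\ell_0\ge\ell_1\ge\ldots$.

If $(\mathrm I_n)$ holds, then $U^bS=W_b$ for $b\le n$. Consequently
\begin{equation}\label{length}
\cL_n\subset\cO^d\qquad\text{and}\qquad n\ell_n\le\ell_0+\ldots+\ell_{n-1}\le\dim\cO^d/\cL_0=\mu(S,z_0).
\end{equation}

\emph{Step 2: $(\mathrm I_{2\kappa+1})$ holds.} For $\kappa=0$ there is nothing to prove. Otherwise $\kappa\le r-s-1$. Assume $(\mathrm I_n)$ for some $1\le n\le2\kappa$ and put
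\[
E:=T_{n+1}-V^{n+1}S=O(z^{n+1-2r}).
\]
At any $z_0$ we have $E=W_{n+1}-U^{n+1}S$ by $(\mathrm I_n)$. Since $(z-z_0)^{\ell_n}\cL_{n+1}\subset\cL_n\subset\cO^d$, the order of the pole of $E$ at $z_0$ is at most $\ell_n\le\mu(S,z_0)/n$. By \eqref{kappa} there is a non-zero scalar polynomial $\beta$ of degree at most $2\kappa/n$ such that $\beta E$ is a polynomial matrix. Its degree is at most
\[
\frac{2\kappa}n+n+1-2r\le2\kappa+2-2r\le-2s,
\]
where the first inequality follows from $(n-1)(2\kappa-n)\ge0$. If $s=1$, this gives $E=0$. If $s=0$, then $\beta E$ is constant, and $E(0)=0$ by \eqref{Vzero} and $T_{n+1}=-z^2G_{n+1}$. Again $E=0$. This proves $(\mathrm I_{n+1})$.

\emph{Step 3: the curve.} Take $n=2\kappa+1$. By \eqref{kappa} and \eqref{length}, $\ell_n=0$ at every $z_0$, so $U\cL_n\subset\cL_n$. In a basis of $\cL_n$ the matrix $V$ therefore has entries in $\cO$. It follows that the coefficients of
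\[
\chi(z,w):=\det(wI_d-V(z))=w^d+c_1(z)w^{d-1}+\ldots+c_d(z)
\]
have no poles. Since $V=O(z)$, each $c_l$ is a polynomial of degree at most $l$.

Now let $z_0=\lambda\in\Lambda$. The lattice $\cL':=\cL_n+S\cO^d$ is strictly larger than $\cL_n$, because $\cL_n\subset\cO^d$ and $S$ has a pole at $\lambda$. Moreover, $U\cL'\subset\cL_n$. Thus $U$ is an endomorphism of $\cL'$ which is not surjective, and $\det U$ is not a unit of $\cO$. This means that
\begin{equation}\label{oncurve}
\chi(\lambda,ik_\lambda)=0\qquad\text{for all }\lambda\in\Lambda.
\end{equation}

\emph{Step 4: the curve consists of real lines.} By \eqref{Vzero}, $c_l$ vanishes at $0$ to order at least $l$. Hence $\chi$ is homogeneous, and $\chi(z,w)=\prod_{l=1}^d(w-\alpha_lz)$ with $\alpha_l\in\C$. The numbers $i\alpha_l$ are the eigenvalues of $V(i)=T_1(i)S(i)^{-1}$. Here $T_1(i)$ is skew-Hermitian and $S(i)$ is positive definite, so all $\alpha_l$ are real.

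By \eqref{oncurve}, each $\lambda\in\Lambda$ satisfies $ik_\lambda=\alpha_l\lambda$ for some $l$. Since $\operatorname{Re}\lambda\ne0$, taking real parts gives $\alpha_l=0$ and thus $k_\lambda=0$. This contradicts $k\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}(b)]
For $n\ge r$ and distinct positive numbers $a_0,\ldots,a_n$, the scalar function
\begin{equation}\label{sigma}
\sigma(z)=\frac{(a_0^2-z^2)^{n-r}}{(a_1^2-z^2)\cdots(a_n^2-z^2)}
\end{equation}
satisfies Assumption~A in $\cS(n,r)$. Appending such a function with $n=r$ and new poles as a diagonal block preserves Assumption~A and the value of $\kappa$. A shear, extended by zero, remains a shear. So it suffices to treat $d=s=2$ and $d=1$.

Let $d=s=2$ and $n=r$. With $P=\frac12\left(\begin{smallmatrix}1&i\\-i&1\end{smallmatrix}\right)$, the function
\[
S(z)=\sigma(z-i)P+\sigma(z+i)\bar P
\]
satisfies Assumption~A with $N=2r$. For $k_\lambda=\operatorname{Im}\lambda$ we get $S^{tk}(z)=\sigma(z-i-it)P+\sigma(z+i+it)\bar P$. So $k$ is a shear.

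Let $d=1$. Choose a set $J\subset\N_0$ of $n\ge r$ elements with $J\ne\{0\}$, and with $0\notin J$ if $s=0$. In \eqref{sigma} let $a_1,\ldots,a_n$ be the numbers $\sqrt{s+j^2}$, $j\in J$. Then
\[
\frac{\sigma(z)}{(-z^2)^{1-s}}=\sum_{j\in J\cup\{0\}}\frac{c_j}{s+j^2-z^2}
\]
with real $c_j$, which are non-zero for $j\in J$. This function is $O(z^{-2(r+1-s)})$. Expanding at infinity shows that $\sum_jc_jg(j^2)=0$ for every polynomial $g$ of degree less than $r-s$. Define
\[
\sigma_t(z):=(-z^2)^{1-s}\sum_{j\in J\cup\{0\}}\frac{c_j}2\left[\frac1{s+j^2-(z-itj)^2}+\frac1{s+j^2-(z+itj)^2}\right].
\]
The bracket is even in $z$ and in $j$. Its coefficient of $z^{-2l-2}$ is a polynomial in $j^2$ of degree at most $l$. Hence $\sigma_t=O(z^{-2r})$ for all $t$.

Since $\sigma_0=\sigma$, the continuity argument in the proof of Theorem~\ref{dichotomy}(b) shows that $S:=\sigma_{t_0}$ satisfies (A1) for small $t_0>0$. Its poles in the left half-plane are the simple poles $-\sqrt{s+j^2}\pm it_0j$, $j\in J$. So (A2) holds with
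\begin{equation}\label{Nvalues}
N=2n\quad\text{if }0\notin J,\qquad N=2n-1\quad\text{if }0\in J.
\end{equation}
The vector $k_\lambda=\operatorname{Im}\lambda/t_0$ is a shear, because $S^{tk}=\sigma_{t_0+t}$. Finally take $n=r$, with $0\in J$ if $s=1$ and $r\ge2$, and with $0\notin J$ otherwise. Then $\kappa=\max(1,r-s)$.
\end{proof}

\begin{corollary}\label{orders}
Let $Y$ be an MCARMA$(p,q)$ process satisfying Assumption~A. Suppose that $s\le1$ and that
\begin{equation}\label{pq}
q=0\qquad\text{or}\qquad p>(d+1)q+s.
\end{equation}
Then $S$ is identified at all but countably many $h$. If $A$ and $B$ have algebraic coefficients, then $S$ is identified at every algebraic $h>0$.

If $d=s=1$ and \eqref{pq} fails, then some CARMA$(p,q)$ process satisfying Assumption~A has an alias at every sufficiently large $h$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{rigid}(a) and \ref{dichotomy}(a) with $\kappa=qd$ and $r=p-q$. If $d=s=1$ and \eqref{pq} fails, then $p\ge\max(2,2r-1)$. Every such value $N=p$ occurs in \eqref{Nvalues}, and Theorem~\ref{dichotomy}(b) applies.
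\end{proof}

With two or more stocks, even an MCAR$(p)$ process can have a shear. For these processes the shears are the solutions of a linear system, and each comes from a symmetry of $S$.

\begin{proposition}\label{pencil}
Let $Y$ be an MCAR$(p)$ process satisfying Assumption~A, and let $s$ be arbitrary. A non-zero integer shift vector $k$ is a shear if and only if $T_1=O(z^{1-2p})$. In this case $V=T_1S^{-1}$ is a non-zero real polynomial of degree at most one, $VS+SV^\sim=0$, and the last $d-s$ rows of $V(0)$ vanish.
\end{proposition}

\begin{proof}
Necessity follows from Lemma~\ref{shearlemma}. Suppose that $T_1=O(z^{1-2p})$. As $\kappa=0$, the matrix $S^{-1}$ is a polynomial. By \eqref{local}, $V$ has no poles, and $V=O(z)$. Its other properties follow from $T_1=DG_1D^\sim=-T_1^\sim\ne0$.

For $b\ge1$ put $\widehat G_b=D^{-1}V^bS(D^\sim)^{-1}=(G_1D^\sim S^{-1}D)^{b-1}G_1$. This matrix is holomorphic outside $\Lambda$. At $\lambda\in\Lambda$, with $\nu=ik_\lambda$, the matrix
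\[
(V^b-\nu^bI_d)S=\sum_{c=0}^{b-1}\nu^{b-1-c}V^c(T_1-\nu S)
\]
is holomorphic. So $G_b$ is the sum of the principal parts of $\widehat G_b$. Removing the polynomial part of a rational function does not increase its order of growth at infinity. Applying this to each entry, we obtain $T_b=O(z^{b-2p})$ from $V^bS=O(z^{b-2p})$. By Lemma~\ref{shearlemma}, $k$ is a shear.
\end{proof}

For MCAR$(p)$ processes which are univariate or observed as flows, the exceptional set has a simple form.

\begin{theorem}\label{progressions}
Let $Y$ be an MCAR$(p)$ process satisfying Assumption~A, and suppose that $s=0$ or $d=1$. Then $\cH(S)$ is contained in a finite union of sets $\{h_l,2h_l,3h_l,\ldots\}$ with $h_l>0$. Moreover, $S$ has only finitely many aliases at all non-resonant intervals taken together.
\end{theorem}

\begin{proof}
Let $\mathcal X$ be the real algebraic set of shift vectors solving \eqref{moments}. For $x\ne0$ the set $\{h>0:hx\in2\pi\Z^\Lambda\}$ is empty or a progression of the stated form. The resonant intervals form finitely many such progressions. By Lemma~\ref{aliases} it therefore suffices to show that $\mathcal X$ is finite.

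Otherwise $\mathcal X$ contains a non-constant real analytic arc $x(t)$, since a semialgebraic set is a finite union of connected analytic manifolds \cite[Section 2.9]{BCR}. By analyticity we can fix $t$ such that $\dot x:=x'(t)\ne0$, and such that $\dot x_\lambda=\dot x_{\lambda'}$ whenever $\lambda+ix_\lambda(t)=\lambda'+ix_{\lambda'}(t)$. Write $x=x(t)$, $\widetilde S=S^x$ and $\tilde\lambda=\lambda+ix_\lambda$.

We have $\det\widetilde S\not\equiv0$. Indeed, if $s=0$, then $\widetilde S(0)=S(0)$. If $d=s=1$, then the residues of $\widetilde S$ in the left half-plane add up to $\gamma_Y(0)>0$. Now $\det\widetilde S=O(z^{-2pd})$, and the McMillan degree of $\widetilde S$ is at most $2pd$. By \eqref{count} both bounds are attained and all zero degrees vanish. Hence $\widetilde S^{-1}$ is a polynomial of degree $2p$. Every $\tilde\lambda$ is a pole of $\widetilde S$, since otherwise the McMillan degree would be less than $\sum_\lambda n_\lambda=2pd$.

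Put
\[
G(z)=\sum_{\lambda\in\Lambda}i\dot x_\lambda K_\lambda(z-ix_\lambda),\qquad T=DGD^\sim.
\]
The derivative of $M_n(x(t))$ is $n$ times the coefficient of $z^{-n}$ in $G$. Differentiating \eqref{moments} thus gives $T=O(z^{1-2p})$. Moreover, $T-i\dot x_\lambda\widetilde S$ is holomorphic at $\tilde\lambda$. So $V=T\widetilde S^{-1}$ is a polynomial of degree at most one.

If $s=0$, then $V$ is divisible by $z^2$. If $d=s=1$, then $V$ is real and odd, so $V(z)=\alpha z$ with $\alpha\in\R$, and $\alpha\tilde\lambda=V(\tilde\lambda)=i\dot x_\lambda$ forces $\alpha=0$. In both cases $V=0$, and so $T=0$. As every $\tilde\lambda$ is a pole of $\widetilde S$, we obtain $\dot x=0$, a contradiction.
\end{proof}

\begin{example}\label{white}
Exceptional intervals do occur. Let $d=1$, $s=0$ and $h=1$. For $l\in\N$ put $\lambda=l\pi(i-1/\sqrt3)$ and consider the CAR$(2)$ process with
\[
S(z)=\frac{|\lambda|^4}{(z^2-\lambda^2)(z^2-\bar\lambda^2)}.
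\]
The residue of $K=-S/z^2$ at $\lambda$ is $-|\lambda|^4/(2\lambda^3(\lambda^2-\bar\lambda^2))$. It is purely imaginary because $\lambda^3$ is real. So the residues at $\lambda$ and $\bar\lambda$ are opposite, while $\lambda-\bar\lambda=2\pi il$. These two terms cancel in $K^{[1]}$, as do those at $-\lambda$ and $-\bar\lambda$. Only $K_0=-z^{-2}$ remains. For every $l$ the observations are therefore a weak white noise of variance one.
\end{example}

If a null set of parameters may be discarded, much less is needed than \eqref{pq}.

\begin{theorem}\label{generic}
Fix $d,m\ge1$, $p>q\ge0$ and $s$.
\begin{itemize}
\item[(a)] Suppose that $q\le p-2$ or $s<d$. For Lebesgue almost all $(A_1,\ldots,A_p,B_0,\ldots,B_q)$ with stable $A$, the function $S$ is identified at every non-resonant interval. In particular, for each fixed $h$, almost every MCARMA$(p,q)$ process is identified at $h$.
\item[(b)] Suppose that $q=p-1$ and $s=d$. Then every MCARMA$(p,q)$ process which satisfies Assumption~A and has a non-real latent root has an alias at all sufficiently large $h$.
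\end{itemize}
\end{theorem}

\begin{proof}
(a) We first allow complex coefficients. Let $\Theta$ be the set of parameters for which $\det A(z)$ has simple zeros $\lambda_1,\ldots,\lambda_N$, $N=pd$, and is coprime to $\det A(-z)$. As the complement of a complex hypersurface, $\Theta$ is connected. Put $\rho_j=\Res_{z=\lambda_j}K_{dd}(z)$. For $k\in\Z^N\setminus\{0\}$ the product
\[
\Phi_k=\prod_\tau\sum_{j=1}^Nk_j\rho_{\tau(j)}
\]
over all permutations $\tau$ is holomorphic on $\Theta$. We claim that $\Phi_k\not\equiv0$.

Choose a point of $\Theta$ at which $S_{dd}(0)\ne0$ and $\det A(z)$ is coprime to the leading principal minor of $A(z)$ of size $d-1$. This is possible because both conditions define non-empty Zariski open sets. For the second one, take $A(z)=z^pI_d-P$ with $P$ a cyclic permutation matrix. At the chosen point every non-zero vector in $\ker A(\lambda_j)$ has a non-zero last entry.

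If $\Phi_k\equiv0$, then one factor vanishes identically near this point. After relabelling, $\sum_jk_j\rho_j=0$ near this point and $k_1\ne0$. Let $v$ be the last unit vector, and let $A(\lambda_1)u=0$ with $v^\top u=1$. Keep $B$ fixed and replace $A$ by the monic polynomial
\[
A_\zeta(z)=A(z)\Big(I_d+\frac{\lambda_1-\zeta}{z-\lambda_1}uv^\top\Big).
\]
Its latent roots are $\zeta,\lambda_2,\ldots,\lambda_N$, and $v^\top A_\zeta^{-1}=\frac{z-\lambda_1}{z-\zeta}v^\top A^{-1}$. So $K_{dd}$ is multiplied by $(z^2-\lambda_1^2)/(z^2-\zeta^2)$. For $\zeta$ near $\lambda_1$ we obtain
\[
k_1\frac{\zeta^2-\lambda_1^2}{2\zeta}K_{dd}(\zeta)+\sum_{j=2}^Nk_j\rho_j\frac{\lambda_j^2-\lambda_1^2}{\lambda_j^2-\zeta^2}=0.
\]
This is then an identity of rational functions of $\zeta$. But the first term has a pole at $\zeta=0$ and the others do not. The claim follows.

The real zeros of each $\Phi_k$ thus form a null set. So for almost every real parameter with stable $A$, the latent roots are distinct and $\rho_1,\ldots,\rho_N$ are linearly independent over $\mathbb Q$. In particular no $\rho_j$ is zero, and (A2) holds. By hypothesis $2r-2+2\eps_d\ge2$, so \eqref{moments} includes the equation $M_1(x)_{dd}=0$. As $K_{dd}$ is even and $M_1(0)_{dd}=0$, this equation reads $\sum_jx_{\lambda_j}\rho_j=0$. No non-zero shift vector in $(2\pi/h)\Z^\Lambda$ satisfies it. Lemma~\ref{aliases}(b) gives the first assertion.

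For fixed $h$ and $l\in\Z\setminus\{0\}$, the resultant of $\det A(z)$ and $\det A(z+2\pi il/h)$ is a polynomial in the parameters. It does not vanish when all latent roots are real. Hence $h$ is resonant only on a null set.

(b) Here \eqref{moments} reduces to $M_0(x)=0$, and $M_0$ does not depend on $x$. So every non-zero integer shift vector is a shear. One exists because $\Lambda\not\subset\R$, and Theorem~\ref{dichotomy}(b) applies.
\end{proof}

Part (b) is the classical aliasing effect of \cite{Ph,HS}. We finish with the first-order model. Observed as flows, it has no exceptional intervals at all, and no matrix logarithm is needed to recover it.

\begin{theorem}\label{OU}
Let $s=0$ and $h>0$. Let $Y$ be the stationary solution of $\dif Y(t)=RY(t)\,\dif t+B_0\,\dif L(t)$, where the eigenvalues of $R$ have negative real parts and $\Sigma=B_0B_0^\top$ is non-singular. With $\Gamma(n)=\Cov(Z_n^{(h)},Z_0^{(h)})$ put
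\[
\Omega=\frac1h\sum_{n\in\Z}\Gamma(n),\qquad M=\sum_{n\ge1}n\Gamma(n),\qquad W=\Omega^{1/2}\big(\Omega^{-1/2}M\Omega^{-1}M^\top\Omega^{-1/2}\big)^{1/2}\Omega^{1/2},
\]
where the square roots are the positive definite ones. Then
\[
R=-\Omega(M+W)^{-1}\qquad\text{and}\qquad\Sigma=R\Omega R^\top.
\]
In particular, $\Gamma$ determines $(R,\Sigma)$ among all stationary MCAR$(1)$ processes.
\end{theorem}

\begin{proof}
We have $\gamma_Y(t)=\e^{Rt}\Pi$ for $t\ge0$, where $\Pi$ is positive definite and $R\Pi+\Pi R^\top=-\Sigma$. Further, $\Gamma(n)=\int_\R(h-|t-nh|)_+\gamma_Y(t)\,\dif t$. The identities
\[
\sum_{n\in\Z}(h-|t-nh|)_+=h,\qquad\sum_{n\ge1}n(h-|t-nh|)_+=t_+
\]
give, with $E=R^{-1}\Pi$,
\[
\Omega=\int_\R\gamma_Y(t)\,\dif t=-E-E^\top=R^{-1}\Sigma R^{-\top},\qquad M=\int_0^\infty t\gamma_Y(t)\,\dif t=R^{-1}E.
\]
So $\Omega$ is positive definite, and
\[
E^\top\Omega^{-1}E=(\Omega+E)\Omega^{-1}(\Omega+E^\top)=E\Omega^{-1}E^\top.
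\]
The positive definite matrix $W_0=R^{-1}\Pi R^{-\top}=R^{-1}E^\top=ER^{-\top}$ therefore satisfies $W_0\Omega^{-1}W_0=M\Omega^{-1}M^\top$. The uniqueness of the positive definite square root gives $W_0=W$. Hence $M+W=R^{-1}(E+E^\top)=-R^{-1}\Omega$, which proves the formulas.

A competitor $(\widetilde R,\widetilde\Sigma)$ with the same $\Gamma$ has $\widetilde\Sigma=\widetilde R\Omega\widetilde R^\top$. This matrix is non-singular, so the formulas apply to the competitor too.
\end{proof}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] These results bear on the indirect estimation scheme proposed in \cite{FS}. Under (A2) and at a non-resonant interval, the sampled autocovariances determine the poles modulo $2\pi i/h$ together with the coefficients of their principal parts. The branches should then be chosen by \eqref{moments} and positivity. This choice uses the full autocovariance function, not the autoregressive polynomial alone.
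\item[(b)] Theorem~\ref{rigid} is sharp in terms of $N$ and $r$. For $d\ge2$ and $s\le1$ our examples have components of different autoregressive orders. We do not claim that \eqref{pq} is optimal within the MCARMA$(p,q)$ processes with $N=pd$ when $d\ge2$.
\item[(c)] The interval in Example~\ref{white} is resonant. We do not know whether all exceptional intervals in Theorem~\ref{progressions} are resonant. For $d=1$ this is the continuous-time analogue of the conjectures in \cite{Ml}.
\end{itemize}
\end{remark}

\end{document}
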